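# A Sharp Acceleration Limit for Fixed-Gain GPS/IMU Attitude and Gyro Bias Observers Without a Jerk Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when attitude and gyro bias can be estimated from IMU, magnetometer and GPS velocity measurements by a fixed-gain observer tuned without a bound on the jerk or on the speed. Such an observer may have any finite dimension. It is $C^1$ near zero error, it uses the velocity only through the velocity error, and its state at convergence is a function of the current velocity, attitude and bias. For magnetic inclinations $|\iota|\le 73.8^\circ$, the answer changes when the bound on the apparent acceleration crosses
$$\big(1+1/W(1/e)\big)\,g\cos\iota\approx4.591\,g\cos\iota ,$$
where $W$ is the Lambert function. Above this value, every such observer that is exponentially stable at rest is unstable along some smooth periodic flight satisfying the usual non-collinearity condition. Below it, given bounds on the angular velocity and the bias, we construct one that converges globally, at any prescribed exponential rate, on every admissible flight with bounded velocity.

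## I. Introduction

On an accelerating vehicle, the accelerometer measures a vector whose inertial direction is unknown. Velocity-aided observers recover the missing information from a GPS receiver [2], [3], [4]. Berkane and Tayebi [1] added gyro bias estimation to this scheme. They obtained semi-global exponential stability on $SO(3)$, and global exponential stability by means of resets.

The gains in [1] depend on a bound on the jerk, that is, on the derivative of the apparent acceleration. Its authors suggest that their high-gain conditions may be conservative. Their resets remove the dependence of the gains on the initial error, but the dependence on the jerk remains. This bound is an awkward one, since the jerk appears neither in the model nor in the observability condition. One may therefore ask whether a better proof, a better correction term or a larger observer could eliminate it.

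We answer this question for the fixed-gain observers of Definition 1, which include both observers of [1]. To the set $K$ of allowed apparent accelerations we attach a number $p(K)$. It is the smallest fraction of time during which the locally averaged apparent acceleration of a closed flight must stay off the magnetic axis. The critical value is
$$p_*=\frac{W(1/e)}{1+W(1/e)}=0.2178\ldots$$

- If $p(K)<p_*$, no fixed-gain observer is even locally exponentially stable on all smooth periodic flights (Theorem 1).
- If $p(K)>p_*$ and bounds on the angular velocity and the bias are known, an explicit fixed-gain observer is globally exponentially stable on all flights with bounded velocity. The acceleration need only be measurable (Theorem 2).

For the magnetic field used in [1], the transition occurs at an apparent acceleration of about $1.452\,g$. Beyond this value, no jerk-independent tuning exists under the remaining assumptions of [1], either for its observers or for any other fixed-gain design. The lower bound does not cover observers that remember past excitation, such as Riccati observers.

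## II. Background and Preliminaries

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\rho(\cdot)$ for the spectral radius, and $\operatorname{co}K$ for the convex hull of $K$. As in [1], $[x]_\times y=x\times y$, the vector $\psi(A)$ is defined by $[\psi(A)]_\times=(A-A^\top)/2$, and $\mathcal R_a(\theta,u)=e^{\theta[u]_\times}$. For a unit vector $u$, let $\Pi_u=I-uu^\top$.

Let $\kappa=W(1/e)=0.27846\ldots$ be the root of $\kappa e^{1+\kappa}=1$, so that $p_*=\kappa/(1+\kappa)$. The line $s-1$ is tangent to $e^{\kappa s}$ at $s=1+1/\kappa$. Hence
$$s-1\le e^{\mu s}\ \text{ for all } s\ge0\quad\Longleftrightarrow\quad\mu\ge\kappa. \tag{1}$$

We use three classical facts. In the first two, $\mathcal V\neq0$ is a finite-dimensional complex vector space.

- **F1** (Burnside [14]). A unital subalgebra of $\operatorname{End}\mathcal V$ that acts irreducibly equals $\operatorname{End}\mathcal V$.
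- **F2** ([15, Proposition 19.1]). If a Lie algebra $\mathfrak g\subset\operatorname{End}\mathcal V$ acts irreducibly, then $\mathfrak g\subset[\mathfrak g,\mathfrak g]+\mathbb CI$.
- **F3** ([16, Theorem III.7]). Suppose that a $C^1$ local diffeomorphism fixes $0$ and that its derivative there has spectral radius greater than $1$. Then the points whose forward orbits stay in a small neighborhood of $0$ lie on a $C^1$ disc of positive codimension.

## III. Problem Formulation

The vehicle obeys
$$\dot v=ge_3+Rb_a,\qquad \dot R=R[\omega]_\times ,\qquad R\in SO(3). \tag{2}$$
The measured signals are the inertial velocity $v$, the accelerometer output $b_a$, the magnetometer output $b_m=R^\top r_m$, and the gyro output $\omega_y=\omega+b_\omega$. The field $r_m$ is constant and known. The bias $b_\omega$ is constant and unknown.

Put $m=r_m/\|r_m\|$ and $\Pi=\Pi_m$. The apparent acceleration is $r_a=Rb_a$, and its value at rest is $r_g=-ge_3$. Thus $\dot v=r_a-r_g$.

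An *envelope* is a compact set $K\subset\mathbb R^3\setminus\mathbb Rm$ that is the closure of its interior, contains $r_g$ in its interior, and in which any two points are joined by a smooth path. A *flight* is a solution of (2), with measurable inputs, that satisfies the following assumptions.

**Assumption 1.** $r_a(t)\in K$ for all $t\ge0$, where $K$ is a known envelope.

**Assumption 2.** $\|\omega(t)\|\le c_4$ for all $t\geq 0$, and $\|b_\omega\|\le c_5$, where $c_4,c_5>0$ are known.

The hypotheses of [1] consist of these two assumptions for the set
$$K=\{a:\ c_1\le\|a\|\le c_2,\ \ \|m\times a\|\ge c_0\|a\|\}, \tag{3}$$
together with the jerk bound $\|\dot r_a\|\le c_3$. We drop the jerk bound.

**Definition 1.** A *fixed-gain observer* is a system
$$\dot{\hat v}=f_1(\xi,v-\hat v,\omega_y,b_a,b_m),\qquad \dot\xi=f_2(\xi,v-\hat v,\omega_y,b_a,b_m), \tag{4}$$
where $\xi$ lies in a finite-dimensional manifold, with the following properties.

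1. There is a $C^1$ map $\tau$ such that $(\hat v,\xi)=(v,\tau(R,b_\omega))$ solves (4) along every flight. We call this solution *zero error*, and stability always refers to it.
2. Near the points $(\tau(I,0),0,0,a,r_m)$, $a\in K$, the maps $f_1,f_2$ are $C^1$ and no jumps occur. Elsewhere, discontinuities and resets are allowed.

Both observers of [1] are of this kind, with $\xi=(\hat R,\hat b_\omega)$ and $\tau$ the identity. Indeed, their projection and their resets are inactive near these points. The definition also allows nonlinear gains scheduled on the current IMU readings, attitude estimates in $\mathbb R^{3\times3}$, and any number of filters driven by the innovations. A position measurement can be included by making the position error part of $\xi$.

Define
$$p(K)=\min\{p\in[0,1]:\ r_g=(1-p)a_0+pa_1,\ \ a_0\in\operatorname{co}K\cap\mathbb Rm,\ \ a_1\in\operatorname{co}K\}, \tag{5}$$
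with $p(K)=1$ if $\operatorname{co}K$ misses $\mathbb Rm$. Since $r_g\notin\mathbb Rm$, we have $p(K)>0$. We want to know for which $K$ a single fixed-gain observer works on all flights with bounded velocity.

## IV. Discussion of Previous Works

The observers in [3], [4] assume an unbiased gyro. Bias is estimated locally in [2], and globally by a high-gain design in $\mathbb R^{3\times3}$ in [5]. The later navigation observer [6] retains the jerk assumption of [1]. Van Goor, Hamel and Mahony [7] obtain almost global convergence for all positive gains under persistent excitation. They assume an unbiased gyro, and their auxiliary state stores a filtered acceleration, which places their design outside Definition 1. A recent account of the area is [8]. We know of no earlier lower bound for velocity-aided observers of arbitrary dimension.

The obstruction found here is caused by the bias. Write $R\hat R^\top=e^{[\theta]_\times}$ and $\tilde v=v-\hat v$. The bias-free observer of [3] has the linearization
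$$\dot\theta=-k_R\big(\rho_1\|r_m\|^2\Pi\theta+\rho_2\,r_a\times\tilde v\big),\qquad \dot{\tilde v}=\theta\times r_a-k_v\tilde v .$$
Along it, $\|\theta\|^2+k_R\rho_2\|\tilde v\|^2$ is nonincreasing for all positive gains, whatever the jerk.

With a bias, the rotation error about $m$ and the corresponding bias error form a double integrator. Fast oscillation of $r_a$ can hide this double integrator from the velocity error, even though $r_a$ never meets the magnetic axis.

The closest mathematical results therefore concern persistently excited double integrators [9]. For planar systems under constant feedback, Chitour and Sigalotti [10] showed that the possibility of arbitrarily fast stabilization undergoes a bifurcation as the excitation ratio varies. Arbitrary rates are recovered when the excitation has a known Lipschitz constant [11]. Our threshold is a phenomenon of the same type. Here it is computed exactly, and the lower bound holds for dynamic observers of every order.

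Several tools are borrowed. Section V uses extremal norms [12] and a gluing argument for irreducible matrix families [13]. Section VI uses the Euclidean embedding of [5] and the high-gain scaling of [17]. It also uses geometrically spaced filter poles to keep a phase lag small, an idea familiar from [18].

## V. Instability of Every Fixed-Gain Observer

Our first result is the lower bound.

**Theorem 1.** *Consider a fixed-gain observer that is locally exponentially stable at rest, that is, for $R\equiv I$, $v\equiv0$ and $b_\omega=0$.*

*(i) If $p(K)<p_*$, there is a smooth flight with $R\equiv I$, $b_\omega=0$, and periodic velocity and position, along which the linearized error has a Floquet multiplier of modulus greater than $1$. Along this flight, almost every solution starting in a certain neighborhood of zero error leaves that neighborhood.*

*(ii) If $p(K)=p_*$, then for each $\lambda>0$ there is a smooth flight of the same form, of some period $T$, with a multiplier of modulus greater than $e^{-\lambda T}$.*

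The proof rests on a lemma about switched systems. Fix $p\in(0,1)$ and square matrices $A_0,A_1,A_2$. A *word* $\pi$ is a finite, possibly empty, sequence of letters $(i_j,t_j)\in\{0,1,2\}\times[0,\infty)$. Set
$$M(\pi)=\cdots e^{t_2A_{i_2}}e^{t_1A_{i_1}},\qquad|\pi|=\sum_jt_j,\qquad D(\pi)=(1-p)\sum_{i_j=1}t_j-p\sum_{i_j=0}t_j .$$
The word is *balanced* if $D(\pi)=0$.

**Lemma 1.** *Suppose that $A_2$ is invertible and that there are vectors $x_1$ and $x_2\ne0$ with*
$$A_ix_2=x_1\quad(i=0,1,2),\qquad A_0x_1=0. \tag{6}$$
*Let $\lambda\ge0$, and suppose that $\rho(M(\pi))\le e^{-\lambda|\pi|}$ for every balanced word. Then $p\ge p_*$, and the inequality is strict if $\lambda>0$.*

*Proof. Step 1: reduction to an irreducible family.* Take the smallest complex subspace that contains $x_2$ and is invariant under all $A_i$. Let $\mathcal V$ be its quotient by a maximal proper invariant subspace. The latter cannot contain $x_2$.

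On $\mathcal V$ the family acts irreducibly, and all the hypotheses still hold. In particular, $x_1=A_2x_2\ne0$ in $\mathcal V$. We work on $\mathcal V$ from now on. Put $B_i=A_i+\lambda I$ and $E(\pi)=e^{\lambda|\pi|}M(\pi)$.

*Step 2: balanced words span $\operatorname{End}\mathcal V$.* Let $\mathcal S$ be the complex span of the matrices $E(\pi)$ with $\pi$ balanced. It is a finite-dimensional unital algebra, so it contains the inverse of each invertible matrix in it. Differentiating $e^{tB_2}$ and $e^{(1-p)tB_0}e^{ptB_1}$ at $t=0$ gives
$$B_2\in\mathcal S,\qquad(1-p)B_0+pB_1\in\mathcal S .$$
Let $U=e^{(1-p)tB_0}$ and $U'=e^{ptB_1}$, with $t\ge0$. For $Z\in\mathcal S$, both $UZU'$ and $UU'$ lie in $\mathcal S$. Hence so does $UZU^{-1}=(UZU')(UU')^{-1}$, and differentiation gives $[B_0,\mathcal S]\subset\mathcal S$.

Thus $\mathfrak g=\mathcal S+\mathbb CB_0$ is a Lie algebra that contains every $B_i$ and satisfies $[\mathfrak g,\mathfrak g]\subset\mathcal S$. By F2, $\mathfrak g=\mathcal S$. By F1, $\mathcal S=\operatorname{End}\mathcal V$.

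*Step 3: boundedness and gluing.* Choose balanced words whose matrices $E_1,\dots,E_r$ form a basis of $\operatorname{End}\mathcal V$. If $\pi$ is balanced, then $E(\pi)E_j$ has spectral radius at most $1$, so $|\operatorname{tr}(E(\pi)E_j)|\le\dim\mathcal V$. The trace form is nondegenerate, so $E(\pi)$ is bounded over all balanced words.

A word with $|D(\pi)|\le\Delta$ can be balanced by appending one letter of bounded duration, whose matrix has bounded inverse. Therefore
$$\sup\{\|E(\pi)\|:\ |D(\pi)|\le\Delta\}<\infty\qquad\text{for every }\Delta\geq 0. \tag{7}$$
For nonzero $Z,Z'$, some product $ZE_jZ'$ is nonzero. By compactness, there is $c>0$ such that
$$\max_j\|ZE_jZ'\|\ge c\|Z\|\|Z'\|\qquad\text{for all }Z,Z' .$$
Put $H(\pi)=\log(c\|E(\pi)\|)$. Any two words $\pi,\pi'$ can then be joined, through one of the chosen balanced words, into a word $\pi''$ with
$$D(\pi'')=D(\pi)+D(\pi'),\qquad H(\pi'')\ge H(\pi)+H(\pi'). \tag{8}$$

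*Step 4: an extremal norm.* Suppose that $D(\pi)>0>D(\pi')$. Use (8) to join $i$ copies of $\pi$ and $\lfloor iD(\pi)/|D(\pi')|\rfloor$ copies of $\pi'$. The resulting word has $0\le D<|D(\pi')|$, so its value of $H$ is bounded above by (7). Dividing by $iD(\pi)$ and letting $i\to\infty$ yields
$$\frac{H(\pi)}{D(\pi)}\le\frac{H(\pi')}{D(\pi')} .$$
Choose a real number $-\gamma$ between the supremum of the left side and the infimum of the right side. Then $H\le-\gamma D$ on all unbalanced words. Together with (7), this shows that
$$\|x\|_*=\sup_\pi e^{\gamma D(\pi)}\|E(\pi)x\|$$
is finite, and it is a norm. By construction, for $t\ge0$,
$$\|e^{tA_0}x\|_*\le e^{\lambda_0t}\|x\|_*,\qquad\|e^{tA_1}x\|_*\le e^{-\lambda_1t}\|x\|_*, \tag{9}$$
where $\lambda_0=\gamma p-\lambda$ and $\lambda_1=\gamma(1-p)+\lambda$.

*Step 5: the constant.* Scale $x_1,x_2$ so that $\|x_2\|_*=1$. By (6), $e^{tA_0}x_2=x_2+tx_1$. Hence
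$$t\|x_1\|_*-1\le e^{\lambda_0t}\qquad\text{for all }t\ge0.$$
Since $x_1\ne0$, this forces $\lambda_0>0$. It follows that $\gamma>0$ and $\lambda_1>0$.

We also have $e^{tA_1}x_2=x_2+tx_1+O(t^2)$. Letting $t\downarrow0$ in the second inequality of (9) gives $\|x_1\|_*\ge\lambda_1$. Consequently $\lambda_1t-1\le e^{\lambda_0t}$ for all $t\geq 0$, and (1) gives
$$\kappa\le\frac{\lambda_0}{\lambda_1}=\frac{\gamma p-\lambda}{\gamma(1-p)+\lambda}\le\frac p{1-p}.$$
The last inequality is strict when $\lambda>0$. ∎

*Proof of Theorem 1.* Use local coordinates for $\xi$ centered at $\tau(I,0)$, and put $\zeta=(\tilde v,\xi)$. On flights with $R\equiv I$ and $b_\omega=0$, the error obeys $\dot\zeta=\Phi(\zeta,r_a)$, where
$$\Phi(\zeta,a)=\big(ge_3+a-f_1(\xi,\tilde v,0,a,r_m),\ f_2(\xi,\tilde v,0,a,r_m)\big).$$
We have $\Phi(0,a)=0$ on $K$. The matrix $A(a)=\partial_\zeta\Phi(0,a)$ is continuous on $K$, and $A(r_g)$ is Hurwitz by hypothesis.

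We first find the vectors in (6). For $a$ in the interior of $K$ and small $\theta,\mu$, the motion
$$R(t)=\mathcal R_a(\theta+\mu t,m),\qquad b_\omega=-\mu m,\qquad b_a=a$$
coincides with a flight for small $t$. Its readings include $\omega_y=0$ and $b_m=r_m$. Put $\Gamma(\theta,\mu)=\big(0,\tau(\mathcal R_a(\theta,m),-\mu m)\big)$. Property 1 of Definition 1 gives
$$\Phi(\Gamma(\theta,\mu),a)=\big(a-\mathcal R_a(\theta,m)a,\ 0\big)+\mu\,\partial_\theta\Gamma(\theta,\mu).$$
Let $x_1=\partial_\theta\Gamma(0,0)$ and $x_2=\partial_\mu\Gamma(0,0)$. Differentiating at $(0,0)$, we obtain
$$A(a)x_1=(a\times m,\ 0),\qquad A(a)x_2=x_1. \tag{10}$$
These identities extend to all of $K$ by continuity. Taking $a=r_g$ shows that $x_1$ and $x_2$ are nonzero.

Let $p=p(K)$, and take $a_0,a_1$ from (5). Write each $a_i$ as a finite convex combination $\sum_j\mu_{ij}a_{ij}$ of points of $K$. Define
$$A_i=\sum_j\mu_{ij}A(a_{ij})\quad(i=0,1),\qquad A_2=A(r_g).$$
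Since $a_0\times m=0$, (10) implies (6). In case (i), set $\lambda=0$. In both cases, Lemma 1 then provides a balanced word with
$$\rho(M(\pi))>e^{-\lambda|\pi|}. \tag{11}$$
The inequality is strict, so we may assume that $\pi$ ends with a short letter of type $2$ and positive duration. Put $T=|\pi|$.

It remains to turn this word into a flight. By the Lie product formula, $e^{tA_i}$ is approximated by cycling rapidly through the values $a_{ij}$ with time fractions $\mu_{ij}$. We thus obtain a piecewise constant, $T$-periodic signal $r_a(t)\in K$ whose monodromy matrix is arbitrarily close to $M(\pi)$. It satisfies
$$\int_0^T(r_a-r_g)\,dt=D(\pi)(a_1-a_0)=0. \tag{12}$$

Replace each jump of $r_a$ by a smooth transition within $K$, of duration $\epsilon$. This changes (12) by $O(\epsilon)$. Cancel the change with a smooth bump of size $O(\epsilon)$ supported inside the final letter. The signal stays in $K$ because $r_g$ is an interior point. The monodromy matrix converges as $\epsilon\to0$, so it still satisfies (11) for small $\epsilon$.

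By (12), the velocity is periodic. Choosing $v(0)$ so that $v$ has zero mean makes the position periodic as well. The last assertion of (i) follows from F3, applied to the period map. ∎

The destabilizing flight depends on the observer, and so do its jerk and its peak speed. It satisfies all the assumptions of [1] for some finite $c_3$.

## VI. A Globally Convergent Observer Up to the Threshold

Let $y=b_m/\|r_m\|=R^\top m$, and define
$$P_y(X)=\tfrac12\big(\Pi X\Pi_y-[m]_\times X[y]_\times\big),\qquad F(X,Y,\omega_y)=\vartheta(X,Y)\,\big(X[\omega_y]_\times-Y\big)X^\top Y .$$
Here $\vartheta$ is a fixed smooth function with compact support that equals $1$ on $\{(R,R[b]_\times):R\in SO(3),\ \|b\|\le c_5\}$.

The states $X,Y\in\mathbb R^{3\times3}$ estimate $R$ and $R[b_\omega]_\times$. For gains $k,\nu,L>0$ and an integer $n\ge1$, put $\nu_j=2^j\nu$ and consider
$$\left\{\begin{aligned}
\dot{\hat v}_j&=ge_3+(X+\sigma_m)b_a+w_j,\qquad j=1,\dots,n,\\
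\dot X&=X[\omega_y]_\times-Y+Lk\sigma,\\
\dot Y&=F(X,Y,\omega_y)-L^2k\sigma,
\end{aligned}\right. \tag{13}$$
with the correction terms
$$w_j=L\nu_j(v-\hat v_j),\qquad\sigma_m=my^\top-X+P_y(X),\qquad\sigma=\sigma_m+\frac2n\sum_{j=1}^nP_y(w_jb_a^\top).$$
This is a fixed-gain observer with $\hat v=\hat v_1$, $\xi=(X,Y,\hat v_2-\hat v_1,\dots,\hat v_n-\hat v_1)$ and $\tau(R,b)=(R,R[b]_\times,0,\dots,0)$. Its error is measured by
$$\mathcal E=\|R-X\|+\|R[b_\omega]_\times-Y\|+\sum_j\|v-\hat v_j\| .$$

As outputs, take a rotation $\hat R$ nearest to $X$, and $\hat b_\omega=\psi(\hat R^\top Y)$. Then $\|\hat R-R\|\le2\mathcal E$, and $\|\hat b_\omega-b_\omega\|$ is at most a constant times $\mathcal E$. These outputs may jump during the transient.

**Theorem 2.** *Suppose that $p(K)>p_*$. There are $k,\varepsilon,n_0>0$, depending only on $m$, $g$, $K$, $c_4$, $c_5$ and $\vartheta$, with the following property. For all $n,\nu,L\ge n_0$ there is a constant $C$ such that, along every flight and from every initial condition,*
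$$\mathcal E(t)\le C\exp\big(C\|v(t)-v(t_0)\|-\varepsilon L(t-t_0)\big)\,\mathcal E(t_0),\qquad t\ge t_0\ge0. \tag{14}$$
*In particular, (13) is globally exponentially stable, with rate $\varepsilon L$, on every flight with bounded velocity.*

The range of the velocity affects the overshoot in (14), but it is not used in the design. We prepare the proof with three lemmas. The first provides a norm that nearly attains the ratio $\kappa$ found in Lemma 1.

**Lemma 2.** *Let $\varepsilon\in(0,1)$, and let $\phi,\beta$ range over a Euclidean space. There are a norm $N$ on pairs $(\phi,\beta)$ and a number $u_0>0$ with the following property. The one-sided derivative of $N$ along the vector field*
$$\phi'=\beta-u\phi,\qquad\beta'=-u\phi \tag{15}$$
*is at most $(\kappa+\varepsilon)N$ for all $u\ge0$, and at most $-(1-\varepsilon)N$ for all $u\ge u_0$.*

*Proof.* Put $\delta=\varepsilon/7$ and $z=\beta-\phi$. In the coordinates $(z,\phi)$, the field is the sum of $(-z-\phi,\ z+\phi)$ and $u\,(0,-\phi)$. Define the norms
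$$N_0=\sup_{t\ge0}e^{-\kappa(1+\delta)t}\|z-t(z+\phi)\|,\qquad N_1=\sqrt{\|z\|^2+\|\phi\|^2},\qquad N=N_0+\delta N_1 .$$
Taking $t=0$ and $t=1$ gives $N_0\ge\|z\|$ and $N_0\ge\|\phi\|/2$. Hence $N_1\le3N_0$. By (1),
$$|1-t|+\delta t\le\max\{1,(1+\delta)t-1\}\le e^{\kappa(1+\delta)t},$$
so $N_0=\|z\|$ on the cone $\|\phi\|\le\delta\|z\|$.

The flow of the first field keeps $z+\phi$ fixed and sends $z$ to $z-t(z+\phi)$. Along it, $N_0'\le\kappa(1+\delta)N_0$. Along the second field, $N_0'\le0$, because $N_0$ is convex and $N_0(z,0)=\|z\|\le N_0(z,\phi)$.

Directional derivatives of a norm are sublinear, so $N_0'\le\kappa(1+\delta)N_0$ along (15). A direct calculation gives $N_1'\le N_1-u\|\phi\|^2/N_1$. Therefore
$$N'\le(\kappa+4\delta)N-\delta u\|\phi\|^2/N_1, \tag{16}$$
which proves the first claim.

In the interior of the cone, $N_0'=-\langle z,z+\phi\rangle/\|z\|\le-(1-\delta)N_0$. Thus
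$$N'\le-(1-\delta)N_0+\delta N_1\le-(1-7\delta)N .$$
Elsewhere $\|\phi\|^2\ge\delta^2N_1^2/2$. Since $N$ and $N_1$ are equivalent, (16) then gives $N'\le-N$ for all sufficiently large $u$. ∎

The second lemma turns (5) into an inequality that can be integrated along a flight.

**Lemma 3.** *Let $0<p<p(K)$. There are $d>0$ and $\ell\in\mathbb R^3$ such that the indicator $\chi$ of the set $\{a:\|\Pi a\|>d\}$ satisfies*
$$\chi(a)\ge p+\ell^\top(a-r_g)\qquad\text{for all }a\in\operatorname{co}K.$$

*Proof.* Let $\mathcal C_d\subset\mathbb R^4$ be the convex hull of the two compact convex sets
$$\{(a,0):a\in\operatorname{co}K,\ \|\Pi a\|\le d\}\qquad\text{and}\qquad\operatorname{co}K\times\{1\}.$$
If $(r_g,p)$ belonged to $\mathcal C_d$ for every $d>0$, compactness would give a decomposition (5) with weight $p<p(K)$. Hence, for some $d>0$, there is $(\ell_0,\mu)$ such that
$$\ell_0^\top a+\mu s>\ell_0^\top r_g+\mu p\qquad\text{for all }(a,s)\in\mathcal C_d.$$
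The point $(r_g,1)$ shows that $\mu>0$. Take $s=\chi(a)$ and $\ell=-\ell_0/\mu$. ∎

The third lemma explains the $n$ velocity estimates. They make the averaged effective gain nearly real and nonnegative, however fast the acceleration varies.

**Lemma 4.** *Let $\alpha:[0,\infty)\to\mathbb C$ be measurable with $|\alpha|\le c$. Define*
$$\alpha_j'=\nu_j(\alpha-\alpha_j),\qquad\alpha_j(0)=0,\qquad G=\frac1n\sum_{j=1}^n\alpha_j\bar\alpha .$$
*Let $h=\nu^{-1/2}$, and let $\langle\cdot\rangle(s)$ denote the mean over $[s,s+h]$. Then*
$$\operatorname{Re}\langle G\rangle\ge|\langle\alpha\rangle|^2-3c^2h,\qquad|\operatorname{Im}\langle G\rangle|\le c^2(4/n+h). \tag{17}$$

*Proof.* We have $|\alpha_j|\le c$ and $\alpha=\alpha_j+\alpha_j'/\nu_j$. Hence
$$\operatorname{Re}(\alpha_j\bar\alpha)=|\alpha_j|^2+\frac{(|\alpha_j|^2)'}{2\nu_j},\qquad|\langle\alpha_j\rangle-\langle\alpha\rangle|\le\frac{2c}{\nu_jh}.$$
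Jensen's inequality gives $\operatorname{Re}\langle\alpha_j\bar\alpha\rangle\ge|\langle\alpha\rangle|^2-9c^2/(2\nu_jh)$. Since $1/(\nu_jh)\le h/2$, the first bound follows.

On $[s,s+h]$, split $\alpha_j$ into the free response from $\alpha_j(s)$ and the response from rest to $\alpha\mathbf 1_{[s,s+h]}$. The free responses contribute at most $c^2/(\nu h)=c^2h$ to $|\langle G\rangle|$. By Plancherel's theorem, the forced responses contribute to $|\operatorname{Im}\langle G\rangle|$ at most $c^2$ times
$$\sup_{\varpi\in\mathbb R}\Big|\operatorname{Im}\frac1n\sum_j\frac{\nu_j}{\nu_j+i\varpi}\Big|\le\frac1n\sup_{\varpi\neq0}\sum_j\min\Big\{\frac{\nu_j}{|\varpi|},\frac{|\varpi|}{\nu_j}\Big\}\le\frac4n .$$
The last step sums two geometric series. ∎

*Proof of Theorem 2.* Fix $p\in(p_*,p(K))$ and put $\varepsilon=(1+\kappa)(p-p_*)/3$. Take $N,u_0$ from Lemma 2 for the space $\mathbb R^{3\times3}$, and take $d,\ell$ from Lemma 3. Set
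$$k=u_0\max\{1,d^{-2}\},\qquad c=\max_{a\in K}\|a\| .$$
In Steps 1–3, the constants $C$ and $O(\cdot)$ are independent of the flight and of $n,\nu,L\ge1$.

*Step 1: error dynamics.* The map $P=P_m$ is the orthogonal projection of $\mathbb R^{3\times3}$ onto $\mathcal H=\operatorname{span}\{\Pi,[m]_\times\}$. From $R[y]_\times=[m]_\times R$ we obtain
$$P_y(ZR)=P(Z)R,\qquad R-P_y(R)=my^\top .$$
Identify both $\mathcal H$ and the plane $m^\perp$ with $\mathbb C$, with $[m]_\times$ acting as $i$. Then $2P(ab^\top)$ corresponds to $(\Pi a)\overline{(\Pi b)}$ for $a,b\in\mathbb R^3$. Define
$$\Xi=(R-X)R^\top,\qquad\Upsilon=L^{-1}(Y-R[b_\omega]_\times)R^\top,\qquad x=(\Xi,\Upsilon),\qquad\phi=P(\Xi),\qquad\alpha=\Pi r_a .$$
The identities above give $\sigma_m=(\Xi-\phi)R$ and $(R-X-\sigma_m)b_a=\phi\alpha$.

The map $F$ is globally Lipschitz in $(X,Y)$, uniformly for $\|\omega_y\|\le c_4+c_5$. Thus the solutions of (13) exist for all time. Moreover,
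$$F(R,R[b_\omega]_\times,\omega_y)=R[\omega]_\times[b_\omega]_\times=\tfrac{d}{dt}\big(R[b_\omega]_\times\big).$$
Let a prime denote differentiation with respect to $s=L(t-t_0)$. With $S=\sigma R^\top$, equations (2) and (13) give
$$\Xi'=\Upsilon-kS+O(\|x\|/L),\qquad\Upsilon'=-kS+O(\|x\|/L),\qquad w_j'=\nu_j(\phi\alpha-w_j). \tag{18}$$
These estimates hold globally.

Take $\alpha_j$ and $G$ from Lemma 4. Put $q_j=w_j-\phi\alpha_j$ and $Q=\frac1n\sum_j\|q_j\|$. Then
$$S=\Xi-\phi+G\phi+O(Q),\qquad q_j'=-\nu_jq_j-\phi'\alpha_j. \tag{19}$$
In particular,
$$\|x'\|\le C(\|x\|+Q),\qquad Q'\le-\nu Q+C(\|x\|+Q). \tag{20}$$

*Step 2: averaging.* Define
$$\eta(s)=\int_0^s(G-\langle G\rangle),\qquad x^\circ=x+k(\eta\phi,\eta\phi),\qquad u=k\max\{\operatorname{Re}\langle G\rangle,\ |\langle\alpha\rangle|^2\}.$$
Since $|G|\le c^2$, we have $|\eta|\le c^2h$. Thus $\|x^\circ-x\|\le Ch\|x\|$, and we take $\nu$ large enough that $Ch\le1/2$. By (17),
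$$|k\langle G\rangle-u|\le4kc^2(1/n+h).$$
Furthermore, $u\ge0$ at all times, and $u\ge u_0$ whenever $\chi(\langle r_a\rangle)=1$.

In the derivative of $x^\circ$, the term containing $\eta'$ replaces $G$ by $\langle G\rangle$. Consequently, the $\mathcal H\times\mathcal H$ component of $x^\circ$ obeys (15) with the gain $u$, and the $\mathcal H^\perp\times\mathcal H^\perp$ component obeys (15) with the gain $k\ge u_0$. Both statements hold up to a remainder of size at most
$$C(1/n+h+1/L)\|x^\circ\|+CQ .$$

*Step 3: Lyapunov function.* Let $V_0$ be the sum of the $N$-norms of these two components, and put $V=V_0+hQ$. Write $\chi$ for $\chi(\langle r_a\rangle)$. Lemma 2, (20) and $h\nu=1/h$ give, almost everywhere,
$$V'\le\big(\kappa+\varepsilon-(1+\kappa)\chi+C(1/n+h+1/L)\big)V_0+(C-1/h)Q .$$
Choose $n_0$ so that $n,\nu,L\ge n_0$ implies $C(1/n+h+1/L)\le\varepsilon$ and $C-1/h\le-h$. Since $\kappa+2\varepsilon-(1+\kappa)\chi\ge-1$, we obtain
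$$V'\le\big(\kappa+2\varepsilon-(1+\kappa)\chi\big)V\le\big(-\varepsilon-(1+\kappa)\ell^\top(\langle r_a\rangle-r_g)\big)V. \tag{21}$$
The second inequality uses Lemma 3, the inclusion $\langle r_a\rangle\in\operatorname{co}K$, and $\kappa=(1+\kappa)p_*$.

*Step 4: integration.* Since $\dot v=r_a-r_g$,
$$\int_0^s(\langle r_a\rangle-r_g)=L\big(v(t)-v(t_0)\big)+O(h).$$
For fixed $n,\nu,L$, the function $V$ is bounded above and below by positive multiples of $\mathcal E$, independently of the flight and of $t_0$. Integrating (21) proves (14). ∎

If local convergence is enough, the state space of [1] already reaches the threshold.

**Proposition 1.** *Suppose that $p(K)>p_*$, and take $k$ as above. For sufficiently large $\nu$ and $L$, the observer*
$$\dot{\hat v}=ge_3+\hat Rb_a+\sigma_m\times\hat Rb_a+w,\qquad\dot{\hat R}=\hat R[\omega_y-\hat b_\omega+Lk\hat R^\top\sigma]_\times,\qquad\dot{\hat b}_\omega=-L^2k\hat R^\top\sigma,$$
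*where now*
$$w=L\nu_1(v-\hat v),\qquad\sigma_m=\hat Ry\times m,\qquad\sigma=\sigma_m+mm^\top(\hat Rb_a\times w),$$
*is locally exponentially stable on every flight with bounded velocity.*

*Proof.* Write $R\hat R^\top=e^{[\theta]_\times}$, $\beta=R(\hat b_\omega-b_\omega)/L$ and $\phi=mm^\top\theta$. In the time $s$, the linearization is
$$\theta'=\beta-kS,\qquad\beta'=-kS+L^{-1}(R\omega)\times\beta,\qquad w'=\nu_1(\phi\times\alpha-w),$$
with $S=\theta-\phi+m(m\times\alpha)^\top w$. Take $n=1$ and $q_1=w-\phi\times\alpha_1$. Then (20) holds, and
$$S=\theta-\phi+(\operatorname{Re}G)\phi+O(Q).$$
Steps 2–4 now apply with $\mathbb Rm$ in place of $\mathcal H$. The term $1/n$ is absent, because it came only from $\operatorname{Im}G$. Hence the linearization is uniformly exponentially stable when $v$ is bounded. The nonlinear remainder is quadratic uniformly in time, which proves the claim. ∎

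## VII. Explicit Values of the Limit

We return to the set (3). Let $\iota$ be the magnetic inclination, so that $\cos\iota=\|m\times e_3\|$. The set (3) is an envelope when $0<c_1<g<c_2$ and $0<c_0<\cos\iota$. These inequalities say that rest satisfies the constraints strictly.

**Corollary 1.** *Let $K$ be such an envelope. Suppose that $\cos\iota\ge\kappa$, which holds for $|\iota|\le73.8^\circ$, and put*
$$c_2^*=(1+1/\kappa)\,g\cos\iota .$$
*There is a fixed-gain observer that is locally exponentially stable, with a common rate, on all flights with bounded velocity if and only if $c_2<c_2^*$. In that case the stability can be made global and the rate arbitrary. If $c_2>c_2^*$, Theorem 1(i) applies.*

*Proof.* Put $p=g\cos\iota/c_2$. Applying $\Pi$ to (5) gives $p(K)\ge p$. If $c_2<c_2^*$, then $p>p_*$ and Theorem 2 applies.

Now let $c_2\ge c_2^*$, and set
$$a_1=\frac{\Pi r_g}{p},\qquad a_0=\frac{mm^\top r_g}{1-p}.$$
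The vector $a_1$ is orthogonal to $m$ and has norm $c_2$, so it lies in $K$. Since $c_2-g\cos\iota\ge g\cos\iota/\kappa\ge g$,
$$\|a_0\|=\frac{c_2\,g|\sin\iota|}{c_2-g\cos\iota}\le c_2|\sin\iota|\le c_2\sqrt{1-c_0^2}.$$
The points $\pm c_2\sqrt{1-c_0^2}\,m$ are centers of circles contained in $K$, so $a_0\in\operatorname{co}K$. Hence $p(K)=p\le p_*$, with equality only when $c_2=c_2^*$. Theorem 1 completes the proof. ∎

| Inclination $\iota$ | $0^\circ$ | $45^\circ$ | $60^\circ$ | $\arctan3\approx71.6^\circ$ |
|---|---|---|---|---|
| $c_2^*/g$ | 4.591 | 3.246 | 2.296 | 1.452 |

The last column corresponds to the field $r_m=[0.18,0,0.54]^\top$ of [1]. The trajectory simulated there has $\|r_a\|<1.14\,g$, which is below the limit.

For steeper fields, with $\cos\iota<\kappa$, the criterion is still the comparison of $p(K)$ with $p_*$. The same construction shows that Theorem 1(i) then applies whenever $c_2\ge g(1+\cos\iota)$.

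## VIII. Conclusion

We have found how far the jerk assumption of [1] can be removed within the class of fixed-gain observers. Exponential stability at a common rate on all flights with bounded velocity is achievable exactly when $p(K)>W(1/e)/(1+W(1/e))$, and it can then be made global. When $p(K)$ is below this value, additional states, nonlinear gains and resets away from zero error do not even secure local exponential stability. A design for that range must use further prior information or leave Definition 1, for example by remembering past excitation. The matching observers use high gains, and their sensitivity to noise has not been studied here.
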